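# Causal Coarsening Across Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal feature learning groups the images that predict a behavior equally well and runs one experiment per group. We ask in how many populations two images must make the same prediction before they are certain to have the same causal effect. The populations differ in the distribution of a hidden confounder with $K$ states. One population is not enough: the Causal Coarsening Theorem, which says that it almost always is, fails almost always. We show that the required number does not depend on the number of images. It is exactly $2K-1$ if the populations can be designed, $3K-O(\log K)$ if the design must tolerate small errors, and exactly $4K-6$ if the populations are random. The original "almost all" statement becomes true at exactly $2K$ random populations. Finally, with $4K-6$ random populations of unknown composition, $O(K^2\log K)$ experiments determine the visual cause on 99% of the images, however many classes there are. At least $K(K-1)$ experiments are necessary.

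## 1 INTRODUCTION

An advertiser sees that two pictures are followed by a purchase equally often. The pictures may work equally well, or the weaker one may have reached keener customers. Suppose that the two are also tied in a second market with a different mix of customers, and then in a third. When does the second explanation become impossible?

The framework of Chalupka et al. (2015) depends on this kind of inference. They divide images into *observational* classes, according to how they predict a behavior, and *causal* classes, according to how they affect it. Their algorithm tests one image per observational class and copies the result to the rest of the class. This is valid precisely when the causal partition coarsens the observational one.

We determine how many populations guarantee such a coarsening. Our contributions are:

- We show that in a single population, conditional on any observational partition that merges two images, coarsening fails for almost all models.
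- We prove the Multi-Population Coarsening Theorem. It gives the number of populations that restores coarsening under four natural requirements. Three of the numbers are exact. The fourth is exact for infinitely many $K$ and is otherwise determined up to $O(\log K)$.
- We show that the number of experiments needed to learn the visual cause is then quadratic in $K$, up to a logarithm, regardless of the number of classes.

### 1.1 PREVIOUS WORK

The Causal Coarsening Theorem (CCT) of Chalupka et al. (2015) was extended to high-dimensional effects by Chalupka et al. (2016) and to binned continuous variables by Huang et al. (2025). Kinney and Watson (2020) give a version of the framework for decision makers. These works concern one population and allow an exceptional set of models. Three of our four guarantees hold for every mechanism in the model class.

Populations that differ only in the law of a hidden confounder are studied under the name *latent shift* (Alabdulmohsin et al., 2023). Iglesias-Alonso et al. (2025) identify causal effects in this setting from an observed proxy of the confounder. We have no proxy. Karlsson and Krijthe (2022) use several environments to detect confounding.

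Our tools come mostly from phase retrieval. The sufficiency of $4K-6$ random populations rests on a dimension count for symmetric matrices of rank four, used by Evans and Lai (2017) for conjugate phase retrieval. Sontag (2002) gives a general principle of this kind. One of our constructions ends with the complement argument of Balan et al. (2006). One lower bound reduces to symmetric bilinear maps, which Hopf (1940) related to embeddings of projective spaces and for which we use the bounds of Wang and Xu (2016). Section 3 borrows linear camera resectioning and projective ambiguity from multi-view geometry (Hartley and Zisserman, 2004).

### 1.2 COARSENING ACROSS POPULATIONS: AN EXAMPLE

Let the hidden variable $H$ have two states. In these states, image $i$ appears with probabilities $(0.3,0.1)$ and triggers the behavior $T=1$ with probabilities $(0.3,0.8)$. For image $j$ the corresponding numbers are $(0.1,0.3)$ and $(0.1,0.6)$. The probabilities of $T=1$ in three populations are:

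| $P(H)$ | $i$ observed | $j$ observed | $i$ imposed | $j$ imposed |
|---|---|---|---|---|
| $(3/4,1/4)$ | 0.350 | 0.350 | 0.425 | 0.225 |
| $(1/4,3/4)$ | 0.550 | 0.550 | 0.675 | 0.475 |
| $(1/2,1/2)$ | 0.425 | 0.475 | 0.550 | 0.350 |

The images are tied in two populations, although their causal effects always differ by $0.2$. Any third population breaks the tie, because a tie is a quadratic equation in $P(H)$. With more hidden states, the populations in which two images are tied form a quadric hypersurface. Our task is to find point sets that lie on no misleading quadric.

## 2 A THEORY OF COARSENING ACROSS POPULATIONS

### 2.1 GENERATIVE MODELS: FROM ONE POPULATION TO MANY

Let $T\in\{0,1\}$ be the behavior, $\mathcal I$ a finite image space, and $H\in\{1,\dots,K\}$ the joint state of the hidden variables, with $K\ge2$. A *mechanism* consists of the numbers

$$\alpha_{h,i}=P(T=1\mid H=h,I=i),\qquad \beta_{i,h}=P(I=i\mid H=h)>0 .$$

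We write $\alpha_i,\beta_i\in\mathbb R^K$ for the vectors that belong to image $i$. Positivity cannot be dropped: if $\beta_{i,h}=0$, then $\alpha_{h,i}$ enters the causal effect of $i$ but no observational probability.

A *population* is a distribution $\gamma$ of $H$ in the open probability simplex $\Delta$. All populations share the mechanism. Writing $man(I=i)$ for the manipulation that imposes image $i$, we have

$$P^\gamma(T=1\mid i)=\frac{\sum_h\alpha_{h,i}\beta_{i,h}\gamma_h}{\sum_h\beta_{i,h}\gamma_h},\qquad P^\gamma(T=1\mid man(I=i))=\alpha_i\cdot\gamma .$$

**Definition 1 (Design, Partitions).** A *design* is a list $\Gamma=(\gamma^1,\dots,\gamma^E)\in\Delta^E$. Put $p_e(i)=P^{\gamma^e}(T=1\mid i)$ and $p(i)=(p_1(i),\dots,p_E(i))$. Images $i,j$ are *tied* if $p(i)=p(j)$. The classes of tied images form the *observational partition* $\Pi_o(\Gamma)$. The *visual cause* is $C(i)=\alpha_i\cdot\gamma^1$, and its level sets form the *causal partition* $\Pi_c$.

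For $E=1$ these are the partitions of Chalupka et al. (2015). They involve no image frequencies. Hence they are unchanged if each study retains its cases with an unknown positive probability that depends on the image.

**Definition 2 (Coarsening Design, Robust Design).** A design is *coarsening* if $\Pi_c$ coarsens $\Pi_o(\Gamma)$ for every image space and every mechanism. It is *robust* if every design in some neighborhood of it is coarsening.

The choice of $\gamma^1$ as the target is immaterial. Lemma 7 shows that under a coarsening design, tied images have equal causal effects in every population.

All sets of parameters below are semialgebraic. "Almost all" members of such a set means all but a subset of smaller dimension. Equivalently, the exceptions have Lebesgue measure zero in the free parameters of the set.

### 2.2 ONE POPULATION

The CCT states that for $E=1$, almost all models with a given observational partition have a causal partition that coarsens it. In fact the opposite holds.

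**Theorem 3 (Single Population).** *Let $E=1$, fix any population, and let $\Pi$ be a partition with a class of size at least two. For almost all mechanisms with observational partition $\Pi$, the causal partition does not coarsen $\Pi$.*

The proof is in Appendix 5. The unconditional Auxiliary Theorem of Chalupka et al. (2015) is correct, but almost all mechanisms have no ties to begin with. To pass to the conditional statement, those authors eliminate one $\alpha$ parameter per tie and repeat their argument. That argument requires the tie to be a nontrivial polynomial constraint on $\beta$. After the elimination, the constraint holds identically.

### 2.3 THE MULTI-POPULATION COARSENING THEOREM

**Theorem 4 (Multi-Population Coarsening).** *Let $K\ge3$.*

1. *A coarsening design of size $E$ exists if and only if $E\ge 2K-1$.*
2. *The least size $R(K)$ of a robust design satisfies*
$$3K-O(\log K)\le R(K)\le 3K-3 .$$
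*Moreover, $R(K)=3K-3$ whenever $K=2^r+2$ with $r\ge1$, and $R(3)=5$.*
3. *Almost all designs of size $E$ are coarsening if and only if $E\ge4K-6$. In that case almost all are robust.*
4. *The following holds if and only if $E\ge2K$: for almost all designs $\Gamma$, and for every partition $\Pi$ of every image space, $\Pi_c$ coarsens $\Pi$ for almost all mechanisms with $\Pi_o(\Gamma)=\Pi$.*

For a confounder with six states the four thresholds are $11$, $15$, $18$ and $12$. An optimal design for Part 1 is

$$\gamma^e_h\propto \frac1{e+h},\qquad e=1,\dots,2K-1. \tag{1}$$

Appendix 6 contains the proof. We first show that a design is coarsening exactly when every quadric of a certain type that passes through its points also passes through the vertices of the simplex. The design (1) achieves this by lying on a curve through the vertices. A robust design cannot rely on such an alignment and must avoid these quadrics altogether. This leads to a topological obstruction, which costs about $K$ further populations.

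Parts 1–3 correspond to exact control, approximate control and no control over the populations. In particular, if $4K-6$ populations are drawn from any joint density, then with probability one they serve for all mechanisms at once. The learner need not know their composition. Part 4 restores the CCT in its original conditional form.

### 2.4 MACRO-VARIABLES THAT DO NOT DEPEND ON THE POPULATION

All robust designs produce the same observational partition, and approximate ties imply approximately equal effects.

**Theorem 5 (Stable Description).** *Let $\Gamma$ be robust.*

1. *Images $i,j$ are tied if and only if $\alpha_i=\alpha_j$ and, in addition, either this vector is constant or $\beta_i$ is proportional to $\beta_j$. They are then tied in every population.*
2. *For each $\Lambda\ge1$ there is a constant $\kappa=\kappa(\Gamma,\Lambda)$ such that, in any mechanism with all ratios $\beta_{i,h}/\beta_{i,h'}\le\Lambda$,*
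$$\|\alpha_i-\alpha_j\|_\infty\le\kappa\,\|p(i)-p(j)\|_\infty\quad\text{for all }i,j.$$

The proof is in Appendix 7. The class of an image thus records two things. The vector $\alpha_i$ gives its causal effect in every population. The direction of $\beta_i$ gives the evidence it carries about $H$. This direction plays the role of the spurious correlate of Chalupka et al. (2015), and it is recorded only when $H$ influences the response to the image.

## 3 LEARNING THE VISUAL CAUSE: INFERENCE ALGORITHMS

We adopt the idealization of Chalupka et al. (2015). The observational probabilities $p(i)$ are given, and an *experiment* on image $i$ returns $C(i)$. Under a coarsening design, one experiment per class of $\Pi_o(\Gamma)$ recovers $C$ without error.

The number of classes may be enormous, however. The populations also provide a way to transfer experimental results between classes. Under a robust design, $C(i)$ is a function of $p(i)$, and this function depends only on the $EK$ unknown entries of $\Gamma$.

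For $X\in\mathbb R^{E\times K}$ and $t\in\mathbb R^E$, define $F_X(t)$ as follows. If all coordinates of $t$ agree, it is their common value. Otherwise put

$$M=[\,X,\ -\operatorname{diag}(t)X\,],\qquad W=\operatorname{adj}(M^\top M),\qquad F_X(t)=\sum_{h=1}^K X_{1h}\frac{W_{h,K+h}}{W_{K+h,K+h}},$$

where $\operatorname{adj}$ is the adjugate. If a denominator vanishes, $F_X(t)$ is undefined, and we count this as an error.

> **Algorithm 1: Multi-Population Causal Predictor**
>
> **Input:** $K$, the predictions $p$, a distribution $\mu$ on images, a budget $n$.
>
> 1. Draw $i_1,\dots,i_n$ independently from $\mu$ and measure each $C(i_k)$.
> 2. Find any $X$ with $F_X(p(i_k))=C(i_k)$ for all $k$.
> 3. Return $\hat C(i)=F_X(p(i))$.

**Theorem 6 (Experimental Effort).**

1. *Let $\Gamma$ be an unknown robust design and let $0<\varepsilon,\eta\le1/2$. For every image space, mechanism and $\mu$, Step 2 has a solution. With*
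$$n=O\!\left(\frac{EK\log K\,\log(1/\varepsilon)+\log(1/\eta)}{\varepsilon}\right)$$
*experiments, $\mu\{i:\hat C(i)=C(i)\}\ge1-\varepsilon$ holds with probability at least $1-\eta$. The implied constant is absolute.*
2. *Fix any design, any neighborhood of it, and any $N>K(K-1)$. There is a random model on $N$ images, with its design in that neighborhood, for which the following holds. Any procedure that makes fewer than $K(K-1)$ experiments almost surely gives the wrong value of $C$ for every untested image. The procedure may be adaptive and randomized, and may know the joint law of $(I,T)$ in all $E$ populations.*

The proof is in Appendix 8. With $E=4K-6$ and fixed $\varepsilon,\eta$, the two bounds differ by a factor $O(\log K)$.

## 4 DISCUSSION

An observational tie in one population does not establish a causal tie. A tie that persists across enough populations does, and the number required is governed by the confounder alone.

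Our thresholds concern the conditionals $P(T\mid I)$, from which the observational partition is built. If image frequencies are also free of selection, a different rule needs only $K$ linearly independent populations. It merges two images when their vectors of joint probabilities $(P^{\gamma^e}(T=t,I=i))_{e,t}$ are proportional. That rule is sensitive to selection, and it separates images even when their difference is irrelevant to $T$.

The results have limits. Positivity excludes images that reveal the hidden state with certainty, as the bar images of Chalupka et al. (2015) do. Theorem 6 counts exact experiments, and we do not claim that Step 2 of Algorithm 1 can be solved efficiently. Finally, we have not determined $R(K)$ exactly for every $K$.

## 5 APPENDIX: PROOF OF THE SINGLE POPULATION THEOREM

We use standard facts about semialgebraic dimension (Bochnak et al., 1998). It is preserved by closure and by semialgebraic bijections, and it does not increase under projection. In a semialgebraic family, the base points whose fibers have dimension $k$ form a semialgebraic set $B_k$, and the part of the family above $B_k$ has dimension $\dim B_k+k$.

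*Proof of Theorem 3.* Let $N=|\mathcal I|$ and fix $\beta$. Then $p_1(i)=\pi_i\cdot\alpha_i$, where $\pi_i$ is the posterior of $H$ given $i$. The ties required by $\Pi$ confine $\alpha$ to a linear space $V_\beta$ of dimension $NK-N+|\Pi|$.

The admissible $\alpha$ that induce exactly $\Pi$ have nonempty interior in $V_\beta$. To see this, give all entries $\alpha_{h,i}$ of a class one value in $(0,1)$, use distinct values for distinct classes, and perturb within $V_\beta$.

Let $i\ne j$ share a class. For almost all $\beta$, the vector $\beta_i$ is not constant, so $\pi_i\ne\gamma^1$. Choose $v$ with $\pi_i\cdot v=0$ and $\gamma^1\cdot v\neq0$. Adding $v$ to $\alpha_i$ preserves $V_\beta$ and changes $C(i)-C(j)$. Thus $C(i)=C(j)$ defines a proper subspace of $V_\beta$ for almost all $\beta$, and the mechanisms that satisfy it form a set of smaller dimension. ∎

## 6 APPENDIX: PROOF OF THE MULTI-POPULATION COARSENING THEOREM

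We identify a linear form on $\mathbb R^K$ with its coefficient vector. Let $\sigma(x)=\sum_hx_h$, and let $\delta_1,\dots,\delta_K$ be the vertices of the simplex.

A *profile* is a pair of linear forms $(a,b)$ with $b_h>0$ and $0\le a_h\le b_h$ for all $h$. Its *response* is the vector with entries $\alpha_h=a_h/b_h$, and its *prediction* in population $\gamma$ is $a(\gamma)/b(\gamma)$. A mechanism is the same thing as a list of profiles $(a_i,b_i)$ with $\sum_ib_i=\sigma$.

Scaling a profile changes neither its response nor its predictions. So any two profiles, once scaled down, belong to two images of a three-image mechanism.

Two profiles are tied exactly when $Q=ab'-a'b$ vanishes on $\Gamma$. Also,

$$Q(\delta_h)=b_hb'_h(\alpha_h-\alpha'_h). \tag{2}$$

If $Q=0$ identically, then $b$ divides $a$ or $b'$. Hence, for any linear forms with $b\neq0$,

$$ab'=a'b\iff (a',b')=\lambda(a,b)\ \text{ or }\ (a,a')=\lambda(b,b')\ \text{ for some }\lambda\in\mathbb R. \tag{3}$$

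The forms $ab'-a'b$ belong to the cone

$$\mathcal Q=\{bl+fg:\ b,l,f,g\text{ linear forms, all }b_h>0\}.$$

### 6.1 AUXILIARY RESULTS

**Lemma 7 (Quadric Criterion).** *The following are equivalent:*

- *(i) $\Gamma$ is coarsening.*
- *(ii) Tied profiles have equal responses.*
- *(iii) Every $Q\in\mathcal Q$ that vanishes on $\Gamma$ vanishes at all vertices.*

*Proof.* Clearly (ii) implies (i), and (iii) implies (ii) by (2).

(ii)⇒(iii). Let $Q=bl+fg$ vanish on $\Gamma$. For small $\varepsilon>0$, the forms

$$b'=b+\varepsilon f,\qquad a=b/2+\varepsilon g,\qquad a'=b'/2+\varepsilon g-\varepsilon^2l$$

give two profiles with $ab'-a'b=\varepsilon^2Q$. They are tied, so (ii) and (2) give $Q(\delta_h)=0$.

(i)⇒(ii). Join two tied profiles by the segment $(a^s,b^s)$, $0\le s\le1$, with responses $\alpha(s)$. All these profiles have the same predictions $p_e$. For $\lambda\ge0$, the profile $(a^s,b^s+\lambda a^s)$ has predictions $p_e/(1+\lambda p_e)$, which again do not depend on $s$. By (i),

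$$\sum_h\gamma^1_h\frac{\alpha_h(s)}{1+\lambda\alpha_h(s)}$$

does not depend on $s$. Expanding in $\lambda$ shows that $\sum_h\gamma_h^1\,\phi(\alpha_h(s))$ is independent of $s$ for every polynomial $\phi$.

Take $\phi(z)=\prod_k(z-\alpha_k(0))^2$. Since all $\gamma^1_h>0$, each $\alpha_h(s)$ stays in a finite set. By continuity it is constant. ∎

A coarsening design spans $\mathbb R^K$. Otherwise some $l\ne0$ vanishes on it, and $\sigma l$ violates (iii).

**Lemma 8 (Separation).** *No nonzero member of $\mathcal Q$ vanishes on a robust design.*

*Proof.* Suppose $0\ne Q\in\mathcal Q$ vanishes on $\Gamma$. There are matrices $A$ arbitrarily near the identity with $Q(A\delta_1)\ne0$. For these, $Q\circ A\in\mathcal Q$ vanishes at the points $A^{-1}\gamma^e$. After normalization, these points form a design near $\Gamma$ that violates (iii). ∎

**Lemma 9 (Compactness).** *Let $\mathcal B$ be a compact set of nonzero linear forms, and let $\mathcal Q_{\mathcal B}=\{bl+fg:b\in\mathcal B\}$. Suppose no nonzero member of $\mathcal Q_{\mathcal B}$ vanishes on $\Gamma$. Then the same holds for all nearby designs. Moreover, for some $\kappa_0$,*

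$$\max_h|Q(\delta_h)|\le\kappa_0\max_e|Q(\gamma^e)|\quad\text{for all }Q\in\mathcal Q_{\mathcal B}.$$

*Proof.* A quadratic form lies in $\mathcal Q_{\mathcal B}$ exactly when it vanishes on some codimension-two subspace of $\mathbb R^K$ contained in $\ker b$, for some $b\in\mathcal B$. The pairs consisting of such a $b$ and such a subspace form a compact set, so $\mathcal Q_{\mathcal B}$ is a closed cone. On its unit sphere, $\max_e|Q(\gamma^e)|$ has a positive minimum. The minimum stays positive under small changes of $\Gamma$. ∎

**Lemma 10 (Persistent Ties).** *Let $K\ge3$ and $1\le E\le4K-7$. There is a nonempty open set $U\subset\Delta^E$ with the following property. For each $\Gamma\in U$ there is a $(4K-E)$-dimensional manifold of tied pairs of profiles that satisfy*

$$\alpha\cdot\gamma^1\ne\alpha'\cdot\gamma^1,\qquad \alpha,\alpha'\in(0,\tfrac12)^K,\qquad b_h+b'_h<1\ \text{ for all }h. \tag{4}$$

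*Proof.* Write $\theta=(a,b,a',b')\in\mathbb R^{4K}$ and $Q_\theta=ab'-a'b$. Choose a pair of profiles $\theta_0$ that satisfies the last two conditions of (4), with $\alpha_1>\alpha_1'$ and $\alpha_2<\alpha_2'$.

These conditions are open. We may therefore also require that the four forms span a space of dimension $\min(K,4)$ and that $Q_0=Q_{\theta_0}$ has rank at least three. Both requirements hold generically, as $x_1x_2-x_3x_4$ shows for $K\ge 4$ and $x_1x_2-x_3^2$ shows for $K=3$. In particular, $Q_0$ is irreducible.

The derivative of $\theta\mapsto Q_\theta$ at $\theta_0$ has image

$$V=\{al_1+bl_2+a'l_3+b'l_4:\ l_1,\dots,l_4\text{ linear}\}.$$

For $K\ge4$ its dimension is $\binom{K+1}2-\binom{K-3}2=4K-6$. For $K=3$ it is $6=4K-6$.

By (2), $Q_0$ changes sign on $\Delta$, so its zero set $Z\subset\Delta$ has codimension one. Any homogeneous polynomial that vanishes on $Z$ is divisible by $Q_0$, because coprime polynomials have a common zero set of codimension at least two. Consequently, the evaluations at points of $Z$ span a subspace of $V^*$ of dimension $4K-7$. Also, the linear form $\alpha-\alpha'$ does not vanish on all of $Z$.

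Pick $\gamma^1\in Z$ with $(\alpha-\alpha')\cdot\gamma^1\ne0$. Evaluation at $\gamma^1$ is nonzero on $V$, since $b^2\in V$. Extend it to $E$ independent evaluations at points $\gamma^1,\dots,\gamma^E\in Z$.

The map $\theta\mapsto(Q_\theta(\gamma^e))_e$ now vanishes at $\theta_0$ and has surjective derivative there. By the implicit function theorem, for every nearby design its zero set near $\theta_0$ is a nonempty manifold of dimension $4K-E$. The conditions (4) persist by continuity. ∎

### 6.2 PROOF OF PART 1

*Sufficiency.* Define $v(s)\in\mathbb R^K$ by $v_h(s)=\prod_{k\ne h}(s+k)$. The population $\gamma^e$ in (1) is proportional to $v(e)$, and $v(-h)$ is a nonzero multiple of $\delta_h$.

If a quadratic form $Q$ vanishes on the design, then $Q(v(s))$ has degree at most $2K-2$ and has $2K-1$ roots. It is therefore zero, and $Q(\delta_h)=0$ for all $h$. Lemma 7 applies. Adding populations preserves coarsening.

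*Necessity.* Suppose $\Gamma$ is coarsening and $E\le2K-2$. Requiring $Q=\sigma l+x_1f$ to vanish on $\Gamma$ imposes $E$ linear conditions on $(l,f)\in\mathbb R^{2K}$. Some solution is therefore not a multiple of $(x_1,-\sigma)$.

By Lemma 7, $l_h=Q(\delta_h)=0$ for $h\ne1$. So $l=cx_1$ and $Q=x_1(c\sigma+f)$. Since $x_1>0$ on $\Gamma$ and $\Gamma$ spans $\mathbb R^K$, we get $f=-c\sigma$. This is a contradiction. ∎

### 6.3 PROOF OF PART 2

Put $d=K-1$. Let $\mathcal B$ be the set of linear forms with nonnegative coefficients summing to one, so that $\mathcal Q\subset\mathcal Q_{\mathcal B}$. By Lemmas 7 and 9, a design is robust if no nonzero member of $\mathcal Q_{\mathcal B}$ vanishes on it.

*Upper bound.* Take $u\in\Delta$ and short vectors $v_1,\dots,v_{2d-1}\in\ker\sigma$, any $d$ of which are independent. Use the $3d$ populations

$$u,\qquad u+v_k\ \ (k\le2d-1),\qquad u-v_k\ \ (k\le d).$$

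Let $Q=bl+fg$, with $b\in\mathcal B$, vanish on them. Since $b(u)>0$, we may subtract multiples of $b$ from $f$ and $g$, adjusting $l$, so that $f(u)=g(u)=0$. Then $Q(u)=0$ gives $l(u)=0$. For $k\le d$,

$$0=Q(u+v_k)-Q(u-v_k)=2b(u)\,l(v_k).$$

Thus $l$ vanishes on a basis, and $l=0$.

Now $f(v_k)g(v_k)=0$ for $2d-1$ indices. One of $f,g$ vanishes on $d$ of the $v_k$ and on $u$, so it is zero. Hence $Q=0$, and $R(K)\le3K-3$.

*Lower bound.* A bilinear map $\Phi$ is *nonsingular* if $\Phi(f,g)=0$ implies $f=0$ or $g=0$. Let $m(d)$ be the least $m$ for which a symmetric nonsingular bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^m$ exists. Wang and Xu (2016, Theorem 2.1 and Section 5) show that

$$m(d)\ge2d-O(\log d),\qquad m(d)=2d-1\ \text{ if }d=2^r+1,\ r\ge1 .$$

Let $\Gamma$ be robust. It spans $\mathbb R^K$, so evaluation on $\Gamma$ identifies the linear forms with a $K$-dimensional subspace $L\subset\mathbb R^E$. Under this identification $\sigma$ is the all-ones vector. Coordinatewise multiplication therefore induces a symmetric bilinear map

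$$\Phi:\ L/\mathbb R\sigma\ \times\ L/\mathbb R\sigma\ \longrightarrow\ \mathbb R^E/L .$$

If $\Phi(f,g)=0$, then $fg-\sigma l$ vanishes on $\Gamma$ for some linear $l$. By Lemma 8, $fg=\sigma l$ identically, so $\sigma$ divides $f$ or $g$. Thus $\Phi$ is nonsingular, and

$$E\ge K+m(K-1).$$

This gives the general lower bound and the equality for $K=2^r+2$.

*The case $K=3$.* Take five points on a circle inside $\Delta$. A nonzero quadratic form that vanishes on them defines that circle, so all its real zeros are multiples of points of $\Delta$. But $bl+fg$ vanishes at a nonzero point of $\ker b$, and every $b\in\mathcal B$ is positive on $\Delta$. So the design is robust. By Part 1, no smaller design is. ∎

### 6.4 PROOF OF PART 3

Members of $\mathcal Q$ have rank at most four. For $K\ge3$, the quadratic forms of rank at most four and norm one form a set of dimension $4K-7$. Each vanishes on a subset of $\Delta$ of dimension at most $K-2$. Hence the designs on which some such form vanishes have dimension at most

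$$4K-7+E(K-2).$$

For $E\ge4K-6$ this is less than $\dim\Delta^E=E(K-1)$. The closure of this set of designs has the same dimension, and every design outside the closure is robust by Lemma 7.

For $E\le4K-7$, no design in the open set $U$ of Lemma 10 is coarsening. ∎

### 6.5 PROOF OF PART 4

Call a tied pair of profiles *accidental* if $ab'-a'b\ne0$. The set of all combinations of a design and a pair accidental for it has dimension at most $4K+E(K-2)$. Therefore, for almost all $\Gamma$,

$$\dim\{\text{accidental pairs}\}\le4K-E. \tag{5}$$

By (3), the remaining tied pairs form a set of dimension $2K+1$.

*Necessity.* Let $E\le2K-1$, so that also $E\le 4K-7$. Take $\Gamma\in U$ satisfying (5); such designs have positive measure. The tied pairs have dimension at most $\max(4K-E,2K+1)=4K-E$.

Consider $\Pi=\{\{1,2\},\{3\}\}$. Given the first two profiles, only $\alpha_3$ is free, so the mechanisms that induce $\Pi$ have dimension at most $5K-E$. Combining the pairs of Lemma 10 with any $\alpha_3\in(\frac12,1)^K$ gives a set of that full dimension. Its members induce $\Pi$ and violate coarsening.

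*Sufficiency.* Let $E\ge2K$. Let $G$ be the set of spanning designs that satisfy (5). It is semialgebraic and contains almost all designs.

For $\Gamma\in G$, the profiles tied to a given profile have dimension at most $K$, because $b$ and the predictions determine $a$. So the tied $n$-tuples, for $n\ge2$, have dimension at most

$$(2K+1)+(n-2)K=nK+1.$$

Those that contain an accidental pair have dimension at most $nK$.

Fix a partition $\Pi$ of $N$ images with $s$ singletons and $t$ larger classes, and put $\rho=NK+sK+t$. Let $Y$ consist of a design in $G$ together with $N$ profiles, such that each class of $\Pi$ is tied and some class contains an accidental pair. The preceding counts give

$$\dim Y\le E(K-1)+\rho-1.$$

We must still impose $\sum_ib_i=\sigma$. Let $Y_1\subset Y$ be the subset where this holds. A positive diagonal matrix $D$ acts by replacing each form $l$ with $l\circ D$, and each $\gamma^e$ with the normalization of $D^{-1}\gamma^e$. This action preserves $G$ and $Y$, and each orbit in $Y$ meets $Y_1$ for exactly one $D$. Hence $\dim Y_1=\dim Y-K$. For almost all $\Gamma$, the fiber of $Y_1$ therefore has dimension at most $\rho-K-1$. By (2), this fiber contains every mechanism that induces $\Pi$ and violates coarsening.

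For every $\Gamma$, on the other hand, the mechanisms that induce $\Pi$ have dimension at least $\rho-K$. To see this, choose $\beta$ freely and assign disjoint subintervals of $(0,1)$ to the classes. Give each singleton an arbitrary response with entries in its interval. Give each larger class one common constant response from its interval. These mechanisms induce exactly $\Pi$, and they have $(N-1)K+sK+t=\rho-K$ free parameters.

There are countably many partitions of finite sets, so almost all $\Gamma$ work for all of them. ∎

## 7 APPENDIX: PROOF OF THE STABLE DESCRIPTION THEOREM

By Lemma 8, images $i,j$ are tied exactly when $Q=a_ib_j-a_jb_i$ is identically zero. Part 1 is then a restatement of (3).

For Part 2, let $\mathcal B$ be the compact set of positive forms whose coefficients sum to one and have ratios at most $\Lambda$. Then $Q\in\mathcal Q_{\mathcal B}\subset\mathcal Q$. By (2) and Lemmas 8 and 9,

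$$\beta_{i,h}\beta_{j,h}\,|\alpha_{h,i}-\alpha_{h,j}|\le\kappa_0\max_e\ b_i(\gamma^e)\,b_j(\gamma^e)\,|p_e(i)-p_e(j)| .$$

We have $b_i(\gamma^e)\le\Lambda\beta_{i,h}$, and likewise for $j$. So $\kappa=\kappa_0\Lambda^2$ works. ∎

## 8 APPENDIX: PROOF OF THE EXPERIMENTAL EFFORT THEOREM

*Part 1.* Regard $\Gamma$ as the matrix with rows $\gamma^e$. We first show that $F_\Gamma(p(i))=C(i)$ for every image, so that Step 2 has a solution. Let $(a,b)$ be the profile of $i$, and let $t=p(i)$.

If $t$ is constant with value $c$, then $a-cb$ vanishes on a spanning set. The response is then constantly $c$, and $C(i)=c$.

Otherwise $a$ is not a multiple of $b$. The vector $z=(a,b)$ lies in $\ker M$. If $(a',b')$ is any vector of $\ker M$, then $ab'-a'b\in\mathcal Q$ vanishes on $\Gamma$. By Lemma 8 and (3), $(a',b')$ is a multiple of $z$. So $M^\top M$ has rank $2K-1$, and $W$ is a nonzero multiple of $zz^\top$. It follows that

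$$\frac{W_{h,K+h}}{W_{K+h,K+h}}=\frac{a_hb_h}{b_h^2}=\alpha_{h,i},$$

and $F_\Gamma(t)=C(i)$.

Next we bound the VC dimension of the error sets of the predictors $F_X\circ p$. Images with constant $p(i)$ lie in no error set. For any other image put

$$D_i(X)=\prod_hW_{K+h,K+h},\qquad R_i(X)=D_i(X)\,\bigl(F_X(p(i))-C(i)\bigr),$$

with the denominators cleared. The entries of $W$ have degree at most $4K-2$ in $X$, so $D_i$ and $R_i$ are polynomials of degree at most $4K^2$. The prediction at $i$ is correct exactly when $D_i(X)\ne0$ and $R_i(X)=0$.

Polynomials in $q$ variables whose degrees sum to at most $S$ have at most $\binom{S+q}{q}$ zero patterns (Rónyai et al., 2001). If the error sets shatter $v$ images, then

$$2^v\le\binom{8K^2v+EK}{EK}\le\left(3+\frac{24K^2v}{EK}\right)^{EK}.$$

With $y=v/(EK)$, this reads $2^y\le3+24K^2y$. Hence $v=O(EK\log K)$.

For a family of VC dimension $v$, a sample of size $O((v\log(1/\varepsilon)+\log(1/\eta))/\varepsilon)$ meets every member of measure greater than $\varepsilon$, with probability at least $1-\eta$ (Blumer et al., 1989). The error set of $\hat C$ misses the sample, which proves Part 1.

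*Part 2.* Put $q=K(K-1)$, and start from a mechanism with all $\alpha_{h,i}\in(0,1)$. Let $A$ range over the matrices near the identity whose columns sum to one. Their $q$ off-diagonal entries serve as coordinates.

Replace each profile by $(a_i\circ A,\,b_i\circ A)$ and each population by $A^{-1}\gamma^e$. Since $\sigma\circ A=\sigma$, this is a valid model. It has the same joint law of $(I,T)$ as before in each of the $E$ populations. Its visual cause is

$$C_A(i)=\sum_h(A^{-1}\gamma^1)_h\,\frac{a_i(A\delta_h)}{b_i(A\delta_h)} .$$

Differentiating at the identity gives, for $k\ne h$,

$$\frac{\partial C_A(i)}{\partial A_{kh}}=\gamma^1_h\left(\frac{\beta_{i,k}}{\beta_{i,h}}-1\right)(\alpha_{k,i}-\alpha_{h,i}).$$

These $q$ functions of $(\alpha_i,\beta_i)$ are linearly independent, because the Laurent monomials $\beta_{i,k}/\beta_{i,h}$ are distinct.

Since $N>q$, the profiles of any set $J$ of $q$ images vary independently over an open set. The Jacobian determinant of $A\mapsto(C_A(i))_{i\in J}$ at the identity is therefore a nonzero rational function of the mechanism. Choose the starting mechanism so that these determinants are nonzero for all $J$. Draw $A$ uniformly from a small neighborhood of the identity on which all these maps are diffeomorphisms. Then any $q$ or fewer of the values $C_A(i)$ have a joint density.

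Condition on the internal randomness of the procedure. The observational data do not depend on $A$. So if the procedure tests a given sequence $J'$ of fewer than $q$ images, its answer for an untested image $j$ is a measurable function of $(C_A(i))_{i\in J'}$. The graph of this function has Lebesgue measure zero. Thus the probability that the procedure tests $J'$ and answers correctly for $j$ is zero. A union over the finitely many choices of $J'$ and $j$ completes the proof. ∎

### References

I. Alabdulmohsin et al. Adapting to latent subgroup shifts via concepts and proxies. In *AISTATS*, 2023.

R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20(3):345–356, 2006.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

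J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

K. Chalupka, P. Perona, and F. Eberhardt. Visual causal feature learning. In *UAI*, 2015. arXiv:1412.2309.

K. Chalupka, P. Perona, and F. Eberhardt. Multi-level cause-effect systems. In *AISTATS*, 2016. arXiv:1512.07942.

L. Evans and C.-K. Lai. Conjugate phase retrieval on $\mathbb C^M$ by real vectors. arXiv:1709.08836, 2017.

R. Hartley and A. Zisserman. *Multiple View Geometry in Computer Vision*. Cambridge University Press, 2nd edition, 2004.

H. Hopf. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 85:165–177, 1940.

J. Huang, J. Lu, and A. W. Tolbert. Causal feature learning in the social sciences. arXiv:2503.12784, 2025.

M. Iglesias-Alonso, F. Schur, J. von Kügelgen, and J. Peters. Transferring causal effects using proxies. In *NeurIPS*, 2025. arXiv:2510.25924.

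R. K. A. Karlsson and J. H. Krijthe. Detecting hidden confounding in observational data using multiple environments. arXiv:2205.13935, 2022.

D. Kinney and D. Watson. Causal feature learning for utility-maximizing agents. arXiv:2005.08792, 2020.

L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14(3):717–735, 2001.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

Y. Wang and Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034, 2016. Published in *Applied and Computational Harmonic Analysis*, 47(2):423–446, 2019.
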